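# On the Statistical Price of the Horizon in Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse reinforcement learning (IRL) must often recover good behavior when both the expert's reward and its time horizon are unknown. Xu, Doshi-Velez and Hsu bounded the resulting sup-norm value loss by an estimation term of order $\sqrt{\log|\Pi|/N}$, for a policy class $\Pi$, plus a bias from planning with a shorter effective horizon. This work determines the optimal guarantee in their model. Given $N$ expert actions at states drawn uniformly from $n$, a voting learner has zero loss, at any effective horizon, except with probability $e^{-N/n}\log_2|\Pi|$. For a $d$-dimensional reward class and an unknown expert horizon $H$, its loss exceeds $\epsilon$ with probability $O((d+1)\log(2H/\epsilon))\,e^{-N/n}$. Both bounds extend to every sampling distribution, with lower bounds that match up to constant factors. For fixed $d\ge1$, fixed small failure probability and enough states, $(1+o(1))\,n\ln\ln H$ samples are necessary and sufficient, even when a loss of $H/3$ is tolerated. The lower bounds also show that the earlier bound cannot hold as stated.

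## 1 Introduction

Inverse reinforcement learning [10] explains an expert's actions by a reward function and then plans with that reward. Its appeal is that a learned reward can prescribe good actions at states where the expert was never observed.

Xu, Doshi-Velez and Hsu [13] asked how the horizon affects this ability. Their learner knows the dynamics and sees the expert's action at $N$ states drawn uniformly from $n$. It knows neither the reward $R_0$ nor the discount factor $\gamma_0$. It estimates a reward $\widehat R$ and computes the optimal policy $\hat\pi$ at an *effective discount factor* $\hat\gamma$. For rewards in $[0,1]$, their Theorem 4.1 states that, with probability $1-\delta$,

$$
\bigl\|V^*_{R_0,\gamma_0}-V^{\hat\pi}_{R_0,\gamma_0}\bigr\|_\infty\le \frac{2}{(1-\hat\gamma)^2}\sqrt{\frac1{2N}\log\frac{n|\Pi_{\hat\gamma}|}{2\delta}}+\frac{\gamma_0-\hat\gamma}{(1-\gamma_0)(1-\hat\gamma)}, \tag{1}
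$$

where $\Pi_{\hat\gamma}$ is the class of policies that can be optimal at $\hat\gamma$.

We find that the optimal guarantee has a different shape. One wrong action can ruin the sup-norm loss, so it may seem that all $n$ states must be observed. However, a learner can arrange that every state at which it would err is also a state at which the expert's action would be informative. For a problem of log-size $D$, it then fails no more often than the sample misses one of the $D$ rarest states.

We prove three consequences, stated here for uniform sampling.

1. If a known class $\Pi$ contains the expert, both terms of (1) can be replaced by zero once $N\ge n\ln(\log_2|\Pi|/\delta)$.
2. For a $d$-dimensional reward class and an unknown horizon at most $H$, the minimax sample size at fixed small $\delta$ is $n\ln\min\{n,(d+1)\log(H/\epsilon)\}+O(n)$.
3. The horizon matters even at constant relative accuracy, where it costs $(1+o(1))\,n\ln\ln H$ samples.

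Thus the thesis of [13], that the horizon controls statistical complexity, holds for the *expert's* horizon, at a doubly logarithmic rate. The *learner's* horizon does not affect the minimax guarantee. Inequality (1) itself fails for every data-driven learner on some instance (Theorem 5.1), so our main theorem replaces it rather than implies it.

## 2 Related works

*Horizons in Planning and IRL.* Jiang et al. [3] showed that a short planning horizon limits overfitting to an estimated model, and (1) follows the pattern of their bound. Yao et al. [14] study identifiability when discount factors are unknown. Neither work gives the minimax sample size of the problem considered here.

*Sample Complexity of Learning from Demonstrations.* Feasible-set methods [7, 9] estimate the expert separately at each state. In our model, this requires observing every state, which takes about $n\ln n$ samples. Rates of order $1/N$ are known for imitation learning [2, 11] and entropy-regularized IRL [12], but for averaged errors. A bound $D/N$ on the fraction of wrong states certifies every state only when $N$ is of order $nD$. Together, these two approaches give order $n\min\{\ln n,D\}$. We obtain $n\ln\min\{n,D\}+O(n)$, an exponential improvement in the dependence on $D$.

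*Voting over Reward Classes.* The closest techniques come from contextual bandits. Joshi et al. [4] introduced the update we use, which discards refuted rewards and doubles the weight of rewards that reject the learner's prediction. Dewasurendra [1] extended it to continuous classes through tolerant tests on optimality gaps, an idea we also use. Both obtain online guarantees and averaged rates of order $1/N$. We run the vote over the state space rather than over the sample. Our contributions are the resulting guarantee for all states at once, its adaptation to an unknown horizon, and the matching lower bounds.

## 3 Problem formulation

The states are $S=\{1,\dots,n\}$, the action sets are finite, and the transition function $P$ is known. Action sets may depend on the state; repeating actions gives a common set. Rewards lie in $[0,1]$. The *horizon* of $\gamma$ is $1/(1-\gamma)$, and $H_0$ is the horizon of $\gamma_0\in(0,1)$. The expert $\pi^E$ is any deterministic policy that is optimal at all states for $(R_0,\gamma_0)$.

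The learner receives $N$ pairs $(s,\pi^E(s))$, with states drawn independently from a distribution $\mu$. We number the states so that $\mu(1)\ge\dots\ge\mu(n)$, and the learner uses only this order. The model of [13] is the case of uniform $\mu$. A learner, possibly randomized, returns $(\widehat R,\hat\gamma)$ and a deterministic optimal policy $\hat\pi$ for that pair. As in [13], $\widehat R$ may be any bounded reward. The loss and the optimality gap are

$$
L(\pi)=\|V^*_{R_0,\gamma_0}-V^\pi_{R_0,\gamma_0}\|_\infty,\qquad \Delta_{R,\gamma}(s,a)=V^*_{R,\gamma}(s)-Q^*_{R,\gamma}(s,a).
$$

We write $\Delta_0$ for the true gap.

**Definition 3.1 (Dimension).** A reward class has *dimension at most* $d\in\{0,1,\dots\}$ if, for every $r\in(0,1]$, it has a sup-norm $r$-net of at most $(3/r)^d$ rewards.

By the volume bound, this includes every class inside a $d$-dimensional affine space, such as linear rewards with $d$ features. It also includes 1-Lipschitz images of $([0,1]^d,\|\cdot\|_\infty)$.

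Let $U_D$ count the unsampled states among the last $\min\{D,n\}$ states. Define

$$
\psi_N(D)=\Pr(U_D>0),\qquad \Sigma_N(D)=\mathbb E\,U_D=\sum_{s\in S:\ s>n-D}(1-\mu(s))^N .
$$

Since $1-\mu(s)-\mu(t)\le(1-\mu(s))(1-\mu(t))$, we have $\mathbb E\,U_D^2\le\Sigma_N(D)+\Sigma_N(D)^2$. The first and second moment methods give

$$
\frac{\Sigma_N(D)}{1+\Sigma_N(D)}\le\psi_N(D)\le\min\{1,\Sigma_N(D)\}. \tag{2}
$$

## 4 Analysis

### 4.1 Overview

Our main result covers finite classes and continuous classes with an unknown horizon.

**Theorem 4.1.** *Fix $P$, $\mu$, $N$ and any $\hat\gamma\in[0,1)$. Consider either setting.*

*(a) The learner is given $M$ policies that include $\pi^E$, or $M$ reward–discount pairs that include $(R_0,\gamma_0)$. Put $\epsilon=0$ and $D=\lfloor\log_2M\rfloor$.*

*(b) The learner is given $\epsilon\in(0,1]$ and a class of dimension at most $d$ containing $R_0$. It is told nothing about $\gamma_0$. Put*
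$$D=\bigl\lfloor(d+1)\log_2(96H_0^3/\epsilon)\bigr\rfloor .$$

*There is a deterministic learner whose reward $\widehat R$ has a unique optimal policy $\hat\pi$ at $\hat\gamma$. This policy agrees with the data and satisfies*

$$
\Pr\Bigl(\bigl\|V^*_{R_0,\gamma_0}-V^{\hat\pi}_{R_0,\gamma_0}\bigr\|_\infty>\epsilon\Bigr)\le\psi_N(D).
$$

*For uniform $\mu$, the right side is at most $\min\{D,n\}\,e^{-N/n}$.*

Intuitively, the learner does as well as if only $D$ states needed a label, although no fixed set of $D$ states need determine a good policy. Choosing an arbitrary consistent hypothesis does not achieve this. If a class consists of the expert and $n$ one-state deviations from it, one per state, then a wrong policy remains consistent until every state has been seen.

The proof has four steps. Section 4.2 reduces the loss to conditions on single states. Section 4.3 encodes these conditions for all rewards and horizons. Section 4.4 defines the vote and limits its opportunities to err. Section 4.5 compares those opportunities with the rarest states. We combine the steps in Section 4.6 and prove the lemmas in Appendix A.

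### 4.2 Value Loss and Rewards from Optimality Gaps

**Lemma 4.2.** *Let $\pi$ be deterministic.*

1. *We have $\max_s\Delta_0(s,\pi(s))\le L(\pi)\le H_0\max_s\Delta_0(s,\pi(s))$.*
2. *For every $\hat\gamma$, the policy $\pi$ is uniquely optimal for the reward $\mathbf 1\{a=\pi(s)\}$.*
3. *If $\tau>0$ and $\Delta_{R,\gamma}(s,\pi(s))\le\tau$ for all $s$, then $\pi$ is uniquely optimal at $\gamma$ for a real-valued reward within $2\tau$ of $R$.*

These facts are elementary. Part 2 explains why no bias in $\hat\gamma$ is necessary. It also shows that $\Pi_{\hat\gamma}$, as defined in [13], contains every deterministic policy. This is why we measure complexity through a given class.

### 4.3 Feasible Action Sets across Horizons

A *box* is a set of policies of the form $G=\prod_sG(s)$, where $G(s)$ is a set of actions. It is *valid* if it contains $\pi^E$ and $\Delta_0(s,a)\le\epsilon/H_0$ whenever $a\in G(s)$.

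**Lemma 4.3.** *In each setting of Theorem 4.1, the learner's prior information determines countably many boxes $G_i$ and weights $w_i>0$ with $\sum_iw_i\le1$, such that some valid box has $\lfloor\log_2(1/w_i)\rfloor\le D$.*

Boxes for longer horizons receive smaller weights. The bound therefore depends on the true horizon without requiring an upper bound on it.

### 4.4 Policy Estimation by One Sweep

The learner processes the states $t=1,\dots,n$ in order. At state $t$ it does the following.

1. It chooses $b_t$ to maximize $\sum_{i:\,b\in G_i(t)}w_i$ over actions $b$, using the current weights and a fixed tie-breaking rule.
2. If $t$ is unsampled, it sets $\hat\pi(t)=b_t$ and keeps the weights.
3. If $t$ is sampled with action $a_t$, it sets $\hat\pi(t)=a_t$. It sets $w_i=0$ when $a_t\notin G_i(t)$, and doubles $w_i$ when $a_t\in G_i(t)$ but $b_t\notin G_i(t)$.

Fix the valid box $G$ from Lemma 4.3. Call $t$ *critical* if $b_t\notin G(t)$. The output leaves $G$ exactly at the unsampled critical states.

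**Lemma 4.4.** *Every critical state is preceded by at most $D-1$ sampled critical states.*

This is the potential argument of [4], applied along the sweep.

### 4.5 Only the Rarest States Matter

Let $Y_t$ indicate that $t$ is unsampled. For a fixed expert, whether $t$ is critical depends only on $Y_1,\dots,Y_{t-1}$. The next lemma shows that this adaptivity does no harm.

**Lemma 4.5.** *Suppose a rule selects at most $m$ states, deciding whether to select $t$ from $Y_1,\dots,Y_{t-1}$ alone. The number $Z$ of selected unsampled states satisfies $\Pr(Z>k)\le\Pr(U_m>k)$ for every integer $k$.*

For uniform $\mu$, this follows from predictable sampling of exchangeable sequences [5]. We give a direct proof for all $\mu$.

### 4.6 Deriving the Overall Bound

Let $W$ count the states with $\hat\pi(s)\notin G(s)$, and fix $k\ge0$. If $W>k$, consider the $(k+1)$-th unsampled critical state. By Lemma 4.4, it is among the first $D+k$ critical states. Applying Lemma 4.5 to the rule that selects those states gives

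$$
\Pr(W>k)\le\Pr(U_{D+k}>k). \tag{3}
$$

With $k=0$, we obtain $\hat\pi\in G$ except with probability $\psi_N(D)$. When $\hat\pi\in G$, Lemma 4.2(1) gives $L(\hat\pi)\le\epsilon$. Lemma 4.2(2) supplies $\widehat R$. This proves Theorem 4.1. ∎

In setting (b), the learner can also choose the reward and horizon jointly. When $\hat\pi\in G$, it takes any box containing $\hat\pi$ and applies Lemma 4.2(3) to the pair defining that box.

Inequality (3) remains informative when $N$ is much smaller than $n$.

**Corollary 4.6.** *Let $\mu$ be uniform and put $x=2(D+\ln(1/\delta))/N$. With probability at least $1-\delta$, at most $xn$ states have $\Delta_0(s,\hat\pi(s))>\epsilon/H_0$. Suppose also that, from a uniform start, every policy occupies each state at each time with probability at most $\kappa/n$. Then, on the same event, the value loss averaged over states is at most $\epsilon+\kappa H_0^2x$.*

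The same learner therefore has an averaged $1/N$ rate, of the kind obtained in [1, 4], when data are scarce.

## 5 Lower bounds

We test Theorem 4.1 against three questions. The constructions are in Appendix B.

- **Q.1** Can a nontrivial sup-norm bound hold with fewer samples?
- **Q.2** Is the dependence on dimension and horizon optimal?
- **Q.3** Does the horizon still matter when the loss is measured relative to it?

**Q.1 Fewer Samples Allow Only the Trivial Bound.**

**Theorem 5.1.** *(a) For every $\mu$, $N$, $M$ and known $\gamma_0$, there is an MDP with at most $M$ candidate rewards, each with one optimal policy, such that every learner has $\Pr(L(\hat\pi)=H_0)\ge\frac12\psi_N(\lfloor\log_2M\rfloor)$ for some candidate.*

*(b) Let $\gamma_0=1/2$, $\hat\gamma\in[0.48,0.5]$ and $\delta=1/4$. No learner satisfies (1) on all instances. This holds whether $\Pi_{\hat\gamma}$ is generated by all rewards or by a known class containing $R_0$.*

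Theorem 4.1(a) is thus optimal within a factor of two in failure probability, at every sample size.

Part (b) corresponds to two gaps in the derivation of (1). Theorem 4.4 of [13] chooses $\widehat R$ using the unknown $R_0$. Also, the concentration bound in its appendix has $N$ in the denominator of the exponent, whereas the main text places it in the numerator.

**Q.2 The Unknown Horizon Costs One Additional Dimension.**

Let $F_N$ be the minimax value of $\Pr(L(\hat\pi)>\epsilon)$ over instances with $H_0\le H$, for the worst known dynamics and known reward class of dimension at most $d$.

**Theorem 5.2.** *Let $n\ge6$, $H\ge112$, $\epsilon\in(0,1]$ and $D^*=\lceil(d+1)\log_2(H/\epsilon)\rceil$. For every $\mu$ and $N$,*

$$
\tfrac1{48}\min\{1,\Sigma_N(D^*)\}\le F_N\le4\min\{1,\Sigma_N(D^*)\}.
$$

*The lower bound uses an affine reward class and at most two actions per state.*

For uniform $\mu$ and $\delta<1/48$, the minimax sample size is therefore

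$$
\frac{\ln(\min\{n,D^*\}/\delta)+O(1)}{-\ln(1-1/n)}.
$$

This includes $d=0$, where only the horizon is unknown.

**Q.3 The Horizon Matters at Constant Relative Accuracy.**

Values scale with $H$, so the ratio $H/\epsilon$ in Theorem 5.2 might seem to be a matter of units. The next result rules this out.

**Theorem 5.3.** *Let $m\ge3$, $H>6m^{2m+2}$ and $n\ge2m^2$, and let $\mu$ be uniform. There is an MDP with known horizon $H$ and a reward class of dimension at most one such that every learner has*
$$\Pr\bigl(L(\hat\pi)>H/3\bigr)\ge\tfrac14\psi_N(m)$$
*for some reward in the class.*

The largest admissible $m$ is $(1+o(1))\ln H/(2\ln\ln H)$. Fix $d\ge1$ and $\delta<1/8$, and let $n\ge(\ln H)^2$. By (2), at least $(n-1)\ln(m/(8\delta))$ samples are necessary. By Theorem 4.1 with $\epsilon=1$, a sample of size $n\ln\ln H+O(n)$ suffices. Hence, as $H\to\infty$, the minimax sample size is

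$$
(1+o(1))\,n\ln\ln H\qquad\text{uniformly over }\epsilon\in[1,H/3].
$$

## 6 Conclusion

We determined, up to constants, the minimax failure probability of sup-norm IRL with an unknown reward and horizon. The expert's horizon enters the sample size doubly logarithmically. The learner's horizon can be chosen freely, although it may still matter for particular algorithms, as the experiments in [13] indicate.

Two questions remain. The class in Theorem 5.3 is nonlinear, and we do not know whether linear classes behave the same way when $\epsilon$ is proportional to $H$. Also, given a bound $H_0\le H$, our learner solves $(2H/\epsilon)^{O(d+1)}$ planning problems. We do not know how to make this polynomial in $d$.

## A Proofs for Section 4

### A.1 Proof of Lemma 4.2

Subtracting the Bellman equations and iterating gives

$$
V^*_{R_0,\gamma_0}(s)-V^\pi_{R_0,\gamma_0}(s)=\mathbb E^\pi_s\sum_{t\ge0}\gamma_0^t\,\Delta_0(s_t,\pi(s_t)). \tag{4}
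$$

All terms are nonnegative, which proves part 1.

In part 2, $\pi$ earns the maximal reward at every step, and any other action forfeits one unit.

For part 3, use the reward $R+(\Delta_{R,\gamma}+\tau)\mathbf 1\{a=\pi(s)\}$. The function $V^*_{R,\gamma}+\tau/(1-\gamma)$ solves its Bellman optimality equation, with unique maximizer $\pi(s)$. ∎

### A.2 Proof of Lemma 4.3

In setting (a), take a singleton box for each policy, or the box of zero-gap actions for each pair. Give each box weight $1/M$.

In setting (b), for each integer $h\ge2$ put $\tau_h=\epsilon/(2h)$. Take a $\tau_h/(4h)$-net of the reward class, and take the horizons $h-j\tau_h/4$ for integers $0\le j<4/\tau_h$. This gives at most

$$M_h=(9h/\epsilon)(24h^2/\epsilon)^d$$

pairs $(R,\gamma)$. Assign to each the box $G(s)=\{a:\Delta_{R,\gamma}(s,a)\le\tau_h\}$ and the weight $1/(h^2M_h)$. The total weight is at most $\sum_{h\ge2}h^{-2}<1$.

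Let $h=\lceil H_0\rceil$. Some pair at this level has $\|R-R_0\|_\infty\le\tau_h/(4h)$ and a horizon $H'$ with $|H'-H_0|\le\tau_h/4$. Since $\sum_t|\gamma^t-\gamma_0^t|=|H'-H_0|$, every policy satisfies

$$
\|Q^\pi_{R,\gamma}-Q^\pi_{R_0,\gamma_0}\|_\infty\le H_0\|R-R_0\|_\infty+|H'-H_0|\le\tau_h/2 .
$$

Maximizing over policies gives the same bound for $Q^*$ and $V^*$. Hence $\|\Delta_{R,\gamma}-\Delta_0\|_\infty\le\tau_h$.

The box of this pair therefore contains $\pi^E$, and its actions have true gap at most $2\tau_h\le\epsilon/H_0$. Finally, $h\le2H_0$ gives $h^2M_h\le(96H_0^3/\epsilon)^{d+1}$. ∎

### A.3 Proof of Lemma 4.4

At state $t$, let $w(E)$ be the current weight of the boxes satisfying a condition $E$. An update with action $a$ changes the total weight by

$$
w\bigl(a\in G_i(t),\,b_t\notin G_i(t)\bigr)-w\bigl(a\notin G_i(t)\bigr)\le w\bigl(a\in G_i(t)\bigr)-w\bigl(b_t\in G_i(t)\bigr)\le0 .
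$$

The total weight thus never exceeds one.

The box $G$ contains $\pi^E$, so it is never discarded. Let $w_0$ be its initial weight. If a critical state $t$ follows $j$ sampled critical states, then $G$ has weight $2^jw_0$ on reaching $t$. Updating with $\pi^E(t)$ would double this weight while keeping the total at most one. This holds whether or not $t$ is actually sampled. Hence $2^{j+1}w_0\le1$, and so $j+1\le D$. ∎

### A.4 Proof of Lemma 4.5

For $t<u$ and any event $E$ determined by the indicators other than $Y_t$ and $Y_u$,

$$
\Pr(Y_t=1,Y_u=0,E)\le\Pr(Y_t=0,Y_u=1,E). \tag{5}
$$

Indeed, replacing every draw of $u$ by $t$ maps the sample sequences of the first event injectively into the second. It does not decrease their probabilities, since $\mu(t)\ge\mu(u)$.

We prove the following claim by backward induction on $t$. Condition on any history $(Y_1,\dots,Y_{t-1})$ of positive probability. If a rule selects at most $j\le n-t+1$ states from $t,\dots,n$, then its number of selected unsampled states is stochastically dominated by $U_j$.

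The claim holds pointwise when $j=0$ or $j=n-t+1$, which covers $t=n$. Otherwise there are two cases.

- If the rule skips $t$, apply the claim at $t+1$ and average over $Y_t$.
- If the rule selects $t$, the claim at $t+1$ gives domination by $Y_t+U_{j-1}$. By (5) with $u=n-j+1>t$, this is dominated by $Y_u+U_{j-1}=U_j$.

Taking $t=1$ and $j=\min\{m,n\}$ proves the lemma. ∎

### A.5 Proof of Corollary 4.6

We may assume $x\le1$. Put $k=\lceil xn\rceil-1$ and consider the last $\min\{D+k,n\}$ states. After $i$ draws, let $C_i$ be the number of them seen, and let $E_i$ be the event that more than $k$ of them remain unseen.

On $E_i$, the next draw reveals a new one with probability at least $x$. Since $E_{i+1}\subseteq E_i$, induction gives $\mathbb E[2^{-C_N}\mathbf 1_{E_N}]\le(1-x/2)^N$. On $E_N$ we have $C_N<D$. By (3),

$$\Pr(W\ge xn)\le\Pr(E_N)\le2^De^{-Nx/2}\le\delta .$$

For the second statement, average (4) over the starting state. The gap is at most $H_0$ on the $W$ exceptional states and at most $\epsilon/H_0$ elsewhere. ∎

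## B Proofs for Section 5

Unspecified rewards are zero, and unused states are absorbing. States have one action unless stated otherwise.

**Lemma B.1.** *Fix an MDP whose last $D$ states have actions $\pm$ and whose other states have one action. Suppose that for each $\sigma\in\{\pm\}^D$ some candidate makes $\sigma$ optimal, with every opposite action having gap at least $\beta>0$. Then every learner has $\Pr(L(\hat\pi)\ge\beta)\ge\psi_N(D)/2$ for some candidate.*

*Proof.* Draw $\sigma$ uniformly. Given the data and the learner's randomness, its sign at the first unsampled decision state, if one exists, is uniform. A wrong choice there costs at least $\beta$, by Lemma 4.2(1). ∎

### B.1 Proof of Theorem 5.1

For (a), make all states absorbing. At the last $\min\{\lfloor\log_2M\rfloor,n\}$ states, offer actions $\pm$ and pay 1 for action $\sigma_s$. A wrong action loses $H_0$ at that state. The proof of Lemma B.1 shows that one is chosen with the stated probability.

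For (b), take $n=3m+1$ states: an absorbing sink, decision states $x_1,\dots,x_m$, and states $y_{i,0},y_{i,1}$ that lead to the sink. At $x_i$ there are four actions. For $b\in\{0,1\}$, action $\mathrm{now}_b$ leads to the sink and action $\mathrm{later}_b$ leads to $y_{i,b}$.

A candidate $(c,\sigma)\in\{0,1\}\times\{0,1\}^m$ pays $0.49$ for $\mathrm{now}_c$ and 1 at each $y_{i,\sigma_i}$. At $\gamma_0=1/2$, the expert plays $\mathrm{later}_{\sigma_i}$, so the data reveal nothing about $c$.

Draw the candidate uniformly. At an unsampled $x_i$, each action has value zero with conditional probability $1/2$. Thus, for some candidate, $L(\hat\pi)\ge1/2$ with probability at least $\psi_N(m)/2$.

Take $N=\lfloor\frac12n\ln n\rfloor$ and let $n\to\infty$. Then $\psi_N(m)\to1$ by (2). Since $|\Pi_{\hat\gamma}|\le4^n$, the first term of (1) tends to zero, while the second is below $0.1$. Hence (1) fails with probability greater than $1/4$ for large $n$.

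At $\hat\gamma=0.48$, these candidates induce only two optimal policies. A small policy class at the shorter horizon therefore does not rescue the bound. ∎

### B.2 Proof of Theorem 5.2

The function $\Sigma_N(D)$ is nondecreasing, and $\Sigma_N(D)/\min\{D,n\}$ is nonincreasing for $D\ge1$. The $D$ of Theorem 4.1(b) is at most $4D^*$, which gives the upper bound.

The lower bound uses chains of decision and averaging states, in the style of [6, 8].

*One chain.* A chain of depth $k$ has $3k+3\le6k$ states:

- an absorbing state $o$ with reward 0;
- an absorbing state $z_0$ with reward 1;
- a source $u$, specified below;
- states $x_j,y_j,z_j$ for $1\le j\le k$.

Identify states with point masses, and define

$$
\alpha_0^+=u,\qquad\alpha_0^-=\tfrac12z_0+\tfrac12o,
$$
$$
\alpha_j^+=\tfrac12x_j+\tfrac12o,\qquad\alpha_j^-=\tfrac12y_j+8^{-j-1}z_j+(\tfrac12-8^{-j-1})\,o\qquad(j\ge1).
$$

Action $\pm$ at $x_j$ leads to $\alpha_{j-1}^\pm$. State $y_j$ leads to $\frac12(\alpha^+_{j-1}+\alpha^-_{j-1})$, and $z_j$ leads to $z_{j-1}$.

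Put $\theta=V^*(u)/H_0$, and define $t_j$ by

$$\langle\alpha_j^+-\alpha_j^-,V^*\rangle=H_0\gamma_0^j8^{-j-1}t_j .$$

Then $t_0=8\theta-4$ and

$$
Q^*(x_j,+)-Q^*(x_j,-)=H_0\gamma_0^j8^{-j}t_{j-1}. \tag{6}
$$

The difference $V^*(x_j)-V^*(y_j)$ is half the absolute value of (6), and $V^*(z_j)=H_0\gamma_0^j$. Substitution gives $t_j=2|t_{j-1}|-1$.

Given signs $\sigma_1,\dots,\sigma_k$, set $t_k=0$ and $t_{j-1}=\sigma_j(1+t_j)/2$. Backward induction gives $|t_j|\le1-2^{j-k}$, and hence $\sigma_jt_{j-1}\ge2^{j-k-1}$. This sequence obeys the recursion above. So $\theta=(4+t_0)/8\in[3/8,5/8]$ makes $\sigma$ optimal. If $\gamma_0\ge1/2$, then by (6) every opposite action has gap at least $H_016^{-k}/2$.

*The sources.* Use $g\le d+1$ disjoint chains. In the first, $u$ pays 1 per step. It moves to $o$ with probability $q=5/(3(H-1))$ and otherwise stays. Then

$$\theta=\frac1{1+q(H_0-1)},$$

which takes every value in $[3/8,5/8]$ as $H_0$ ranges over $[H/3,H]$. In this range $\gamma_0\ge1/2$.

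In each other chain, $u$ is absorbing and pays a free parameter in $[0,1]$. This parameter equals that chain's $\theta$ for every $\gamma_0$. The reward class is affine of dimension $g-1\le d$. All $2^{gk}$ sign patterns occur, with gaps at least $H16^{-k}/6$.

*The parameters.* Put

$$
K=\lfloor\log_{16}(H/(7\epsilon))\rfloor\ge1,\quad k=\min\{K,\lfloor n/6\rfloor\},\quad g=\min\{d+1,\lfloor n/(6k)\rfloor\}.
$$

The chains fit in $n$ states, and the gaps are at least $7\epsilon/6$. Moreover $gk\ge\min\{(d+1)K,n/12\}$. Since $\log_2(H/\epsilon)\le4K+7\le11K$, it follows that $gk\ge\min\{D^*,n\}/12$.

Place the decision states last. Lemma B.1 and (2) give

$$
F_N\ge\tfrac14\min\{1,\Sigma_N(gk)\}\ge\tfrac1{48}\min\{1,\Sigma_N(D^*)\}.\qquad∎
$$

### B.3 Proof of Theorem 5.3

Put $\gamma=1-1/H$, $\eta=m^{-m}$ and $q=\eta/(3m)$. Then $q\ge1/H$ and $2m/q<\eta H$.

*Dynamics.* There are $m$ rooms, and room $j$ consists of $m$ door states $(j,i)$. Each door has a corridor state $c_{j,i}$. At a door, action *stay* moves to a uniform door of the same room, and action *leave* moves to that door's corridor. From a corridor, the process moves with probability $q$ to a uniform door among all $m^2$, and otherwise remains.

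*Rewards.* Rewards depend only on the state. There are $m^m$ rewards of each of two kinds.

- A *travel* reward is indexed by $v\in[m]^m$. It pays 0 at doors, 1 at the marked corridors $c_{j,v_j}$, and $1-\eta$ at other corridors.
- A *rest* reward is indexed by such a vector with exactly one entry replaced by $*$. It pays 1 at the doors of the starred room and $1-\eta$ at other doors. It pays $\eta$ at the marked corridors $c_{j,v_j}$ of unstarred rooms, and 0 at other corridors.

Every reward is within $\eta$ of the indicator of the corridors or of the doors. So an $r$-net needs at most two elements when $r\ge\eta$, and at most $2m^m\le3/r$ when $r<\eta$. The class has dimension at most one.

*The two kinds conflict.* Start at any corridor $c$. For a rest reward, consider staying in the starred room and leaving all others. The expected time to reach the starred room is at most $m/q+m<\eta H$. Hence

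$$
V^*(c)>(1-\eta)H. \tag{7}
$$

For a travel reward, the policy that always leaves is at a door with probability at most $q$ at each time. Hence $V^*(c)\ge(1-q)(1-\eta)H\ge(1-2\eta)H$.

A travel reward and a rest reward sum to at most $1+\eta$ at every state. The two losses of any policy therefore sum to at least $(1-4\eta)H>2H/3$, so one of them exceeds $H/3$.

*The experts.* We claim that the unique optimal policy leaves exactly at the marked doors $(j,v_j)$. In a starred room, staying earns the maximal value $H$ and leaving earns less.

Consider an unstarred room with door reward $\rho$. A corridor with reward $r$ has value

$$\frac{r+\gamma q\overline V}{1/H+\gamma q},$$

where $\overline V$ is the mean optimal value of all doors. The marked corridor therefore exceeds the room's other corridors in value by at least $\eta/(2q)>m$.

Write $f=V^*-H\rho$. Let $f^*$ be its value at the marked corridor, and let $\bar f$ be its mean over the room's doors. We have $0<f^*\le H$. Positivity is immediate for travel rewards and follows from (7) for rest rewards. The Bellman equations in the room read

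$$f(j,i)=\gamma\max\{f(c_{j,i}),\bar f\}.$$

Given the corridor values, these equations define a contraction and have one solution. Put $a=\gamma f^*/(\gamma+m/H)$. Assign $\gamma f^*$ to the marked door and $\gamma a$ to the others. These values have mean $a$, and

$$0<f^*-a=\frac{f^*m/H}{\gamma+m/H}\le m .$$

Thus $a$ lies strictly below $f^*$ and strictly above $f$ at the room's other corridors. The assignment solves the equations with unique maximizers, which proves the claim.

*Indistinguishable pairs.* Condition on the sampled states. Let $J$ rooms contain an unsampled door, and fix one such door $(j,i_j)$ in each.

If a travel vector has $v_j=i_j$ in one of these rooms, pair it with the rest vector obtained by starring the first such entry. The pairing is injective, since the starred entry can be restored as $i_j$. The experts in a pair differ only at an unsampled door, so they produce the same data.

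By concavity in $J\in[0,m]$, the number of pairs is

$$m^m\bigl(1-(1-1/m)^J\bigr)\ge m^m\frac{J}{2m}.$$

For each value of its internal randomness, the learner loses more than $H/3$ on at least one member of every pair. Its failure probability, averaged over the $2m^m$ rewards, is therefore at least $\mathbb E J/(4m)=\psi_N(m)/4$. ∎
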